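# A Support Vector Sampler for the Posterior of Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duals of kernel logistic regression and of the Support Vector Machine (SVM) differ only in a separable term, a fact that has been used to compute the posterior mode of Gaussian Process classifiers. This paper shows that the connection extends to the whole posterior. Train an SVM with independent logistic margins, regularized towards a draw from the prior. Conditionally on the dual solution and the margin examples, the classifier is distributed *exactly* as the logistic posterior in which each margin example is observed once more, with a fractional label. This holds for every kernel, training set and regularization parameter. The expected number of extra observations is bounded by a log-determinant of the kernel matrix, and a Metropolis test involving only these examples removes them. We prove a finite-sample error bound for the resulting sampler. For the Gaussian kernel and $m$ examples drawn from the model, $k$ SVM solutions give total variation error $m^{-k/2}$, up to logarithmic factors. We also show that the hinge loss is forced, and extend the exact law to the multi-category problem.

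**Keywords:** classification, logistic regression, Gaussian processes, support vector machines, posterior sampling

## 1. Introduction

Kernel logistic regression (kLOGREG) comes with a probabilistic model, while SVMs come with a simple quadratic program. Keerthi et al. (2005), building on Jaakkola and Haussler (1999), exploited the similarity of the two duals to carry the SMO algorithm over to kLOGREG. This also met a suggestion of Williams and Barber (1998), that SVM techniques be used for Gaussian Process (GP) classifiers. Their algorithm finds the mode of the GP posterior. We ask whether the similarity goes further: *can the SVM dual produce the posterior distribution itself?*

Let $(x_i,y_i)$, $i=1,\dots,m$, be the examples, with $y_i=\pm1$ and feature vectors $z_i=\varphi(x_i)$. Let $K$ be the matrix with entries $z_i\cdot z_j$, and let $R^2=\max_iK_{ii}$. For $\theta=(w,b)$ put
$$u_i=u_i(\theta)=y_i(w\cdot z_i-b),\qquad \sigma(t)=1/(1+e^{-t}).$$
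kLOGREG minimizes $E=\frac12\|w\|^2-C\sum_i\log\sigma(u_i)$. The corresponding posterior, proportional to $e^{-E/C}$, is
$$\pi(\theta)\ \propto\ n_C(w)\prod_i\sigma(u_i),\tag{1.1}$$
where $n_C$ is the density of $N(0,CI)$.

We treat two cases together. *With threshold*, $b$ has a flat prior and both classes are assumed to be present, so that (1.1) is integrable. *Without threshold*, $b=0$; this is the usual GP classifier. Only the training inputs and an arbitrary finite set of test inputs are involved, so we take $w$ in the finite-dimensional span of their feature vectors.

For GP regression the corresponding question has a classical answer. Least squares with noisy targets, regularized towards a prior draw, gives an exact posterior sample (Papandreou & Yuille, 2010; Wilson et al., 2021). Randomize-then-optimize (Bardsley et al., 2014) extends this to nonlinear models with Gaussian noise, at the price of a correction containing a Jacobian determinant. Random weighting of the loss (Newton & Raftery, 1994; Lyddon et al., 2019) applies to classification, but its justification is asymptotic.

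Bayesian treatments of SVMs (Sollich, 2002; Polson & Scott, 2011) build a likelihood from the hinge loss, and so concern a different posterior. Di Gennaro et al. (2026) relate the logistic posterior to the hard-margin SVM in a limit, on separable data. We know of no earlier finite-sample identity between the law of an SVM solution and a logistic posterior.

Section 2 defines a randomized SVM, and Section 3 determines its distribution. Section 4 bounds the number of examples through which this distribution differs from (1.1). Section 5 gives the sampling algorithm and its convergence rate. The necessity of the hinge loss is shown in Section 6, and the multi-category problem is treated in Section 7. Sections 8 and 9 contain practical and closing remarks.

## 2. Randomized dual formulation

Draw $w_0\sim N(0,CI)$ and, independently, margins $L_1,\dots,L_m$ that are independent with distribution function $\sigma$. The *randomized SVM* is
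$$\min_\theta\ \frac12\|w-w_0\|^2+C\sum_i(L_i-u_i)_+ .\tag{2.1}$$
The ordinary SVM has $w_0=0$ and $L_i=1$. The optimal $w$ is unique. With threshold, the optimal values of $b$ form a compact interval, and we always take the largest.

Let $w(\alpha)=\sum_i\alpha_iy_iz_i$ and $r_i=L_i-y_i\,w_0\cdot z_i$. The dual of (2.1) is
$$\min_\alpha\ \frac12\|w(\alpha)\|^2-\sum_ir_i\alpha_i\quad\text{subject to}\quad 0\le\alpha_i\le C,\quad\sum_i\alpha_iy_i=0,\tag{2.2}$$
where the equality is dropped if there is no threshold. This is the dual of Keerthi et al. (2005) with its entropy term replaced by a random linear term.

Put $\zeta_i=L_i-u_i$ and partition the indices into
$$I_0=\{i:\zeta_i<0\},\qquad B=\{i:\zeta_i=0\},\qquad I_C=\{i:\zeta_i>0\}.$$
We call the members of $B$ the *margin examples*. A point $\theta$ is optimal iff some $\alpha$ that is feasible for (2.2) satisfies
$$w=w_0+w(\alpha),\qquad \alpha_i=0\ \ (i\in I_0),\qquad\alpha_i=C\ \ (i\in I_C).\tag{2.3}$$
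An optimal $b$ is the largest one iff the right derivative of (2.1) in $b$ is positive, that is, iff
$$\sum_{i\in I_C}y_i+\#\{i\in B:y_i=1\}>0 .\tag{2.4}$$
Note that (2.4) depends only on the partition.

**Remark 1.** Latent logistic variables are a standard way to generate labels from the logistic model. Conditions (2.3) match the observed labels to labels simulated in this way, as in the method of simulated moments (McFadden, 1989). Such variables are also used in fiducial inference for logistic regression (Liang et al., 2024). Our concern is the exact law of the solution.

## 3. Distribution of the solution

Let $\delta_i=\alpha_i/C$ and define
$$\Lambda_{\alpha,B}(\theta)=\prod_{i\in B}\sigma(u_i)^{\delta_i}\,\sigma(-u_i)^{1-\delta_i}.\tag{3.1}$$
This is the likelihood of one more observation at each margin example, carrying the label $y_i$ with weight $\delta_i$ and the label $-y_i$ with weight $1-\delta_i$.

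**Theorem 1.** *With or without threshold, $\alpha$ is almost surely unique. Conditionally on $(\alpha,B)$, the solution $\theta$ of (2.1) has density*
$$\pi_{\alpha,B}(\theta)\ \propto\ \pi(\theta)\,\Lambda_{\alpha,B}(\theta).\tag{3.2}$$

The proof starts by inverting the optimality conditions, a device used by Koenker and Bassett (1978), Zhou (2014) and Tian Harris et al. (2016). What is special to (2.1) is a cancellation between the Gaussian and logistic densities.

**Proof:** Fix a partition $P=(I_0,B,I_C)$, satisfying (2.4) if there is a threshold. Let $A_P$ be the polytope of feasible $\alpha$ that equal $0$ on $I_0$ and $C$ on $I_C$. We may assume that it is nonempty. Let $O_P$ be the set of $\zeta$ with the signs prescribed by $P$. Consider the linear map $T$ given by
$$T(\alpha,b,\zeta)_i=y_i\,w(\alpha)\cdot z_i-y_ib+\zeta_i$$
on the set $D_P=A_P\times\mathbb R\times O_P$, with $\mathbb R$ replaced by $\{0\}$ if there is no threshold. By (2.3) and (2.4), the solution has partition $P$ iff $r=T(\alpha,b,\zeta)$ for some point of $D_P$. In that case $\theta=(w_0+w(\alpha),b)$.

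The dimension of $D_P$ is at most $m$. Without threshold it is $|B|+(m-|B|)$. With threshold, (2.4) and the equality constraint force $B\ne\emptyset$, so $\dim A_P\le|B|-1$.

Since $r$ has a density, we may discard every $P$ for which $T(D_P)$ is a null set. For each remaining $P$, $T$ is a bijection from the affine hull of $D_P$ onto $\mathbb R^m$, with a constant Jacobian $J_P>0$. This proves that $\alpha$ is almost surely unique.

The map $(w,\alpha,b,\zeta)\mapsto(w_0,r)=(w-w(\alpha),T(\alpha,b,\zeta))$ is block triangular and has Jacobian $J_P$. The map $(w_0,r)\mapsto(w_0,L)$ has Jacobian 1. Hence, on the event that the partition is $P$, the triple $(\theta,\alpha,\zeta)$ has density
$$J_P\ n_C(w-w(\alpha))\prod_i\sigma'(u_i+\zeta_i).$$
Here $\theta$ ranges over its whole space, $\zeta\in O_P$, and $A_P$ carries the Lebesgue measure of its own dimension (a unit mass if it is a point). Integrating out $\zeta$ and using $\sigma'(u)=\sigma(u)\sigma(-u)$ gives
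$$J_P\ n_C(w-w(\alpha))\prod_{i\in I_0}\sigma(u_i)\prod_{i\in I_C}\sigma(-u_i)\prod_{i\in B}\sigma(u_i)\sigma(-u_i).\tag{3.3}$$

In both cases $b\sum_i\alpha_iy_i=0$, so $w\cdot w(\alpha)=\sum_i\alpha_iu_i$. Therefore
$$n_C(w-w(\alpha))=n_C(w)\,e^{-\|w(\alpha)\|^2/2C}\prod_ie^{\delta_iu_i}.$$
Now use the identity
$$e^{\delta u}\sigma(-u)=\sigma(u)^\delta\sigma(-u)^{1-\delta}.$$
For $i\in I_C$ we have $\delta_i=1$, and the factor $\sigma(-u_i)$ in (3.3) turns into $\sigma(u_i)$. For $i\in B$ it turns into the $i$-th factor of (3.1). Thus (3.3) equals
$$J_P\,e^{-\|w(\alpha)\|^2/2C}\cdot n_C(w)\prod_{i=1}^m\sigma(u_i)\cdot\Lambda_{\alpha,B}(\theta).$$
The first factor does not involve $\theta$, and $(\alpha,B)$ determines $P$. This proves (3.2). □

**Remark 2.** The examples in $I_C$ may be a constant fraction of the data, yet (3.2) does not depend on which they are. Without threshold, conditionally on $B=\emptyset$, the SVM solution is an exact posterior sample.

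**Remark 3.** Since $\alpha$ has a density on $A_P$, the set $B$ is almost surely the set of free support vectors $\{i:0<\alpha_i<C\}$. The one exception is the case with threshold and $|B|=1$, in which no $\alpha_i$ is free.

**Remark 4.** As a check, let all $z_i=0$, with threshold and with class sizes $m_+$ and $m_-$. Then $-b$ is the $m_+$-th smallest of the logistic variables $y_iL_i$, so $\sigma(-b)$ has the law $\mathrm{Beta}(m_+,m_-+1)$. Under $\pi$ it has the law $\mathrm{Beta}(m_+,m_-)$. The two differ by exactly one observation.

## 4. Number of margin examples

Theorem 1 is useful when $B$ is small. The rank of $K$ gives no control over this for kernels such as the Gaussian. We show that a log-determinant does. Define
$$\Gamma=\log_2\det\Big(I+\frac C4K\Big)$$
without threshold, and add $\log_2[2m(1+CmR^2)]$ with threshold. Up to a constant factor, the log-determinant is the information gain of GP regression (Srinivas et al., 2010). We first need a volume estimate.

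**Lemma 1.** *Fix a finite convex function $V$, a vector $w_0$, numbers $c_1,\dots,c_n$ and a matrix $A$ with rows $a_1,\dots,a_n$. Let $L_1,\dots,L_n$ be independent logistic variables, and let $w$ minimize*
$$\frac12\|w-w_0\|^2+V(w)+C\sum_{i=1}^n(L_i-a_i\cdot w-c_i)_+ .$$
*Then $\Pr(L=Aw+c)\le\det(CAA^T/4)$.*

**Proof:** If $A$ has rank less than $n$, the event confines $L$ to a fixed proper affine subspace and has probability zero. So assume that the rank is $n$.

By optimality, $w=\mathrm{prox}_V(w_0+A^T\alpha)$ for some $\alpha\in[0,C]^n$, where $\mathrm{prox}_V(v)$ minimizes $\frac12\|\cdot-v\|^2+V$. The event therefore implies that $L-c$ lies in the fixed compact set
$$\Omega=A\,\mathrm{prox}_V\big(w_0+A^T[0,C]^n\big).$$
The parallelepiped $A^T[0,C]^n$ has $n$-dimensional Hausdorff measure $C^n\det(AA^T)^{1/2}$. The map $\mathrm{prox}_V$ and the orthogonal projection onto the row space of $A$ are 1-Lipschitz, so neither increases this measure. On its row space, $A$ multiplies volume by $\det(AA^T)^{1/2}$. Hence $\Omega$ has volume at most $\det(CAA^T)$. The density of $L$ is at most $4^{-n}$, and the result follows. □

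**Theorem 2.** *For every training set, $\mathbb E\,2^{|B|}\le2^\Gamma$. In particular $\mathbb E|B|\le\Gamma$ and $\Pr(|B|\ge t)\le2^{\Gamma-t}$.*

**Proof:** First suppose that there is no threshold. Fix an index set $S$, and condition on $w_0$ and on the $L_i$ with $i\notin S$. Apply Lemma 1 with $a_i=y_iz_i$ and $c_i=0$ for $i\in S$, taking for $V$ the remaining hinge terms. This gives $\Pr(S\subset B)\le\det(CK_{SS}/4)$. Summing over $S$,
$$\mathbb E\,2^{|B|}\le\sum_S\det(CK_{SS}/4)=\det(I+CK/4).$$

With threshold, fix an index $j$ and a set $S$ not containing $j$, and condition in the same way. If $j\in B$, then $b=w\cdot z_j-y_jL_j$, and $w$ also solves the problem obtained by substituting this expression for $b$ in (2.1). In that problem
$$u_i=y_i\,w\cdot(z_i-z_j)+y_iy_jL_j .$$
Let $K^{j}$ be the Gram matrix of the vectors $z_i-z_j$. Lemma 1 gives $\Pr(S\cup\{j\}\subset B)\le\det(CK^j_{SS}/4)$. Since $B\neq\emptyset$, summing over $j$ and $S$ yields
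$$\mathbb E\,2^{|B|-1}\le\sum_j\det(I+CK^j/4).\tag{4.1}$$
Let $\bar z$ be the mean of the $z_i$. Then
$$\sum_i(z_i-z_j)(z_i-z_j)^T\preceq\sum_iz_iz_i^T+m(\bar z-z_j)(\bar z-z_j)^T,$$
and $\|\bar z-z_j\|\le2R$. By Sylvester's determinant identity and the rank-one update formula, each term on the right of (4.1) is at most $(1+CmR^2)\det(I+CK/4)$.

The last two assertions follow from the inequalities of Jensen and Markov. □

## 5. Sampling algorithm for kLOGREG

We can regard the SVM as first choosing $(\alpha,B)$ and then drawing from $\pi_{\alpha,B}$. It can therefore drive a Metropolis–Hastings step with a randomly chosen proposal distribution (Tierney, 1994; Besag et al., 1995). The Jacobian $J_P$ and the normalizing constant of (3.2) both cancel.

**Support vector sampler for kLOGREG.**

1. Solve (2.1), call the solution $\theta^1$, and set $k=1$.
2. Solve (2.1) with fresh $w_0$ and $L$, obtaining $\theta'$, $\alpha$ and $B$.
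3. With probability $\min\{1,\Lambda_{\alpha,B}(\theta^k)/\Lambda_{\alpha,B}(\theta')\}$ set $\theta^{k+1}=\theta'$. Otherwise set $\theta^{k+1}=\theta^k$. Increase $k$ by one and repeat from step 2.

Thus $\theta^k$ costs $k$ SVM solutions. Let $\epsilon_k$ be the total variation distance between its law and $\pi$, and let
$$s^2=\max_i\mathrm{Var}_\pi(u_i).$$
We exclude the trivial case $s=0$.

**Theorem 3.** *For every training set, with or without threshold:*

1. *Steps 2 and 3 leave $\pi$ invariant, and $\epsilon_k\to0$.*
2. *For every $k\ge1$,*
$$\epsilon_k\le2(k+1)(6ks\Gamma)^k+k\,2^{\Gamma-1/(5s)}.\tag{5.1}$$

**Proof:** The pair $(\alpha,B)$ in step 2 is independent of $\theta^k$. Given this pair, Theorem 1 shows that step 3 is the Metropolis–Hastings rule for the target $\pi$ and the proposal $\pi_{\alpha,B}$. So $\pi$ is invariant.

The transition kernel has a component with an everywhere positive density, and is therefore $\pi$-irreducible and aperiodic. Such a chain converges in total variation from $\pi$-almost every starting point (Tierney, 1994, Theorem 1). Since $\theta^1$ has a density, part 1 follows.

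For part 2 we use a coupling. Let $(\theta'_j,\alpha^j,B_j)$, $j=1,\dots,k$, be the successive SVM solutions. Write $\Lambda_j$ for the function (3.1) of the $j$-th solution, and put $n_j=|B_j|$. Start a second chain at an independent point $\theta'_0\sim\pi$, and let it apply step 3 to each of the $k$ proposals. Both chains use the same uniform variable to decide on proposal $j$. The second chain always has law $\pi$, and once both chains accept the same proposal they stay together.

Let $\bar\theta$ be the mean of $\pi$, and define
$$X_j(\theta)=\sum_{i\in B_j}|u_i(\theta)-u_i(\bar\theta)|,\qquad M_j=\max_{0\le l\le k}X_j(\theta'_l).$$
For $i\in B_j$, the derivative of $\log\Lambda_j$ in $u_i$ is $\delta_i-\sigma(u_i)\in[-1,1]$. Hence
$$|\log\Lambda_j(\theta)-\log\Lambda_j(\bar\theta)|\le X_j(\theta).\tag{5.2}$$
Every state of either chain is one of the $\theta'_l$. So both chains accept proposal $j$ whenever its uniform variable is below $e^{-2M_j}$, which is at least $1-2M_j$. Given $\theta'_0$ and all the SVM solutions, the chains therefore differ after $k$ proposals with probability at most $\prod_j2M_j$.

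By Theorem 2, the probability that some $n_j$ exceeds $1/(5s)$ is at most the second term of (5.1). Now condition on values of the $(\alpha^j,B_j)$ such that $n_js\le1/5$ for all $j$. By Theorem 1, $\theta'_l$ has density $\rho_l=\Lambda_l/\mathbb E_\pi\Lambda_l$ with respect to $\pi$ for $l\ge1$. Put $\rho_0=1$.

A log-concave real variable $Y$ with $\mathbb EY^2\le1$ satisfies $\Pr(|Y|>t)\le e^{1-t}$ (Lovász & Vempala, 2007). Since $\pi$ is log-concave, each $|u_i(\theta)-u_i(\bar\theta)|/s$ is stochastically dominated under $\pi$ by one plus a standard exponential variable. The inequalities of Minkowski and Jensen give
$$(\mathbb E_\pi X_j^{2k})^{1/2k}\le3kn_js,\qquad\mathbb E_\pi e^{2X_j}\le\frac{e^{2n_js}}{1-2n_js}\le\frac53e^{2/5}.$$
Also $\mathbb E_\pi X_j\le n_js$, so $\mathbb E_\pi e^{-X_j}\ge e^{-1/5}$. With (5.2), these bounds give
$$\mathbb E_\pi\rho_l^2\le\tfrac53e^{4/5}<4 .$$
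By the Cauchy–Schwarz inequality,
$$\mathbb EM_j^k\le\sum_{l=0}^k\mathbb E_\pi[\rho_lX_j^k]\le2(k+1)(3kn_js)^k .$$
Hölder's inequality now gives $\mathbb E\prod_j2M_j\le2(k+1)\prod_j(6kn_js)$. Finally we remove the conditioning. The $n_j$ are independent with means at most $\Gamma$, which gives the first term of (5.1). □

The next result evaluates (5.1) in a standard nonparametric setting.

**Corollary 1.** *Fix $C$ and a Gaussian kernel $\exp(-\|x-\hat x\|^2/2\omega^2)$, and omit the threshold. Let the inputs be independent, with a common density on $[0,1]^d$ that is bounded away from zero. Let the labels be generated from the logistic model, with $w$ drawn from the prior. Then, for each fixed $k$, as $m\to\infty$,*
$$\epsilon_k=O_P\Big(\big(m^{-1/2}\log^{2d+1}m\big)^k\Big),$$
*where $O_P$ refers to the randomness of the training set.*

**Proof:** The $n$-th derivative of $\varphi$ in a unit direction has squared norm $(2n-1)!!/\omega^{2n}\le2^nn!/\omega^{2n}$. Let $\psi$ be the Taylor polynomial of $\varphi$ about $0$ of degree $q=\lceil\log m\rceil$. On the cube, for large $m$,
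$$\|\varphi-\psi\|\le\frac{(\sqrt{2d}/\omega)^{q+1}}{\sqrt{(q+1)!}}\le\frac1m.\tag{5.3}$$

We first bound $\Gamma$. We have $K\preceq2K_1+2K_2$, where $K_1$ and $K_2$ are the Gram matrices of $\psi$ and $\varphi-\psi$ at the inputs. The matrix $K_1$ has rank at most $(q+1)^d$ and trace at most $4m$, and $K_2$ has trace at most $1/m$. Hence
$$\Gamma\log2\le(q+1)^d\log(1+2Cm)+\frac C{2m}=O(q^{d+1}).$$

We next bound $s$. Let $W=\max_j|w\cdot z_j|$ and $H=I/C+\frac14\sum_jz_jz_j^T$. Since $\sigma'(u)\ge e^{-|u|}/4$, the Hessian $\mathcal H(w)$ of $-\log\pi$ satisfies $\mathcal H(w)\succeq e^{-W}H$. The inequality of Brascamp and Lieb (1976) states that $\mathrm{Var}_\pi(w\cdot z)\le\mathbb E_\pi[z^T\mathcal H(w)^{-1}z]$. Thus
$$s^2\le v\,\mathbb E_\pi e^{W},\qquad v=\max_iz_i^TH^{-1}z_i=\max_i\ \max_{w^THw\le1}(w\cdot z_i)^2.$$
Averaging the posterior over the labels gives the prior. So the mean of $\mathbb E_\pi e^W$ is at most the prior mean of $\exp(\sup_x|w\cdot\varphi(x)|)$. This is finite by Fernique's theorem, because the process has continuous paths on the cube. Hence $\mathbb E_\pi e^W=O_P(1)$.

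It remains to bound $v$. Let $w^THw\le1$, so that $\|w\|^2\le C$ and $\sum_j(w\cdot z_j)^2\le4$. By (5.3), the polynomial $Q=w\cdot\psi$ satisfies $\sum_jQ(x_j)^2\le9$ for large $m$.

Divide the cube into subcubes of side $1/(4dq^2)$. By the Chernoff bound there is a constant $c>0$ such that, with probability tending to one, each subcube contains at least $cmq^{-2d}$ inputs. Markov's polynomial inequality bounds each partial derivative of $Q$ on the cube by $2q^2\max|Q|$. So $|Q|\ge\frac12\max|Q|$ on a subcube containing a maximizer of $|Q|$. It follows that $\max Q^2\le36q^{2d}/(cm)$, and (5.3) gives $v=O(q^{2d}/m)$.

Thus $s=O_P(q^d/\sqrt m)$. Substitute the two bounds in (5.1), whose second term is then smaller than any power of $1/m$. □

**Remark 5.** For comparison, in regular problems of fixed dimension the Laplace approximation built on the mode has total variation error of order $m^{-1/2}$. Skewed corrections reach $m^{-1}$, up to logarithms (Durante et al., 2024). In Corollary 1 the model is infinite-dimensional. One SVM solution attains the first rate up to logarithms, two attain the second, and each further solution gains another factor. No derivative of the likelihood is evaluated.

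## 6. Necessity of the hinge loss

It may seem more natural to perturb the logistic loss itself, for instance by random weights, labels or linear terms. A problem with one example shows that no such choice has the accuracy of the hinge loss in the tails.

Let $\pi_{\mu,\kappa}$ be the posterior of $u$ for the prior $N(\mu,\kappa)$ and the likelihood $\sigma(u)$. Let $\ell:\mathbb R\to\mathbb R$ be a random convex function whose law does not depend on $(\mu,\kappa)$. For an independent $u_0\sim N(\mu,\kappa)$, let $\hat u$ minimize $(u-u_0)^2/2\kappa+\ell(u)$. Consider the requirement
$$\lim_{\kappa\to0}\frac{\Pr(\hat u\le t)}{\pi_{\mu,\kappa}(u\le t)}=1\qquad\text{for all }t\text{ and }\mu\text{ with }t<\mu .\tag{6.1}$$

**Theorem 4.** *Condition (6.1) holds iff, up to an additive constant, $\ell(u)=(L-u)_+$ with $L$ logistic. No choice of $\ell$ gives $\hat u$ the law $\pi_{\mu,\kappa}$ for all $(\mu,\kappa)$.*

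**Proof:** Let $a=\mu-t>0$, let $-D_t$ be the right derivative of $\ell$ at $t$, and let $\Phi$ be the standard normal distribution function. We have $\hat u\le t$ iff $u_0\le t-\kappa D_t$. Therefore
$$\frac{\Pr(\hat u\le t)}{\Phi(-a/\sqrt\kappa)}=\mathbb E\,\frac{\Phi(-(a+\kappa D_t)/\sqrt\kappa)}{\Phi(-a/\sqrt\kappa)}.\tag{6.2}$$
As $\kappa\to0$, the ratio inside the expectation tends to $e^{-aD_t}$. On the other hand,
$$\frac{\pi_{\mu,\kappa}(u\le t)}{\Phi(-a/\sqrt\kappa)}=\frac{\mathbb E[\sigma(u_0)\mid u_0\le t]}{\mathbb E\,\sigma(u_0)}\ \to\ \frac{\sigma(t)}{\sigma(t+a)}=\sigma(t)+\sigma(-t)e^{-a}.\tag{6.3}$$

Suppose that (6.1) holds. Fatou's lemma gives $\mathbb Ee^{-aD_t}\le1$ for all $a>0$, so $D_t\ge0$ almost surely. The ratio inside (6.2) is then at most 1, and dominated convergence gives
$$\mathbb Ee^{-aD_t}=\sigma(t)+\sigma(-t)e^{-a}\qquad\forall\,a>0 .$$
By uniqueness of Laplace transforms, $D_t$ equals 1 with probability $\sigma(-t)$ and 0 otherwise. Almost surely $D_t\in\{0,1\}$ for all rational $t$. Since $t\mapsto D_t$ is nonincreasing and right-continuous, $D_t=\mathbf 1\{t<L\}$ for a variable $L$ with $\Pr(L>t)=\sigma(-t)$. This is the stated form of $\ell$. The converse follows from (6.2) and (6.3) by dominated convergence.

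An exact $\ell$ would satisfy (6.1), and so would be this hinge loss. Then $\hat u\le\max(u_0,L)$, so $\Pr(\hat u\le0)\ge1/4$ when $\mu=0$. But $\pi_{0,\kappa}(u\le0)\to0$ as $\kappa\to\infty$. □

Thus, within this class of methods, some correction such as step 3 cannot be avoided.

## 7. The multi-category problem

Let $y_i\in\{1,\dots,N\}$, and give each class a weight vector $w_c$, with no thresholds. Put $h_{ic}=w_c\cdot z_i$ and $P_{ic}=e^{h_{ic}}/\sum_{c'}e^{h_{ic'}}$. The posterior is $\pi(w)\propto\prod_cn_C(w_c)\prod_iP_{iy_i}$.

Take independent $w_{0c}\sim N(0,CI)$ and independent standard Gumbel variables $G_{ic}$, the perturbation used for discrete models by Papandreou and Yuille (2011). Consider the SVM of Crammer and Singer (2001) with random margins:
$$\min_w\ \frac12\sum_c\|w_c-w_{0c}\|^2+C\sum_i\Big[\max_c(h_{ic}+G_{ic})-h_{iy_i}\Big].\tag{7.1}$$
Let $T_i$ be the set of classes that attain the $i$-th maximum. The optimality conditions are
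$$w_c=w_{0c}+v_c(p),\qquad v_c(p)=C\sum_i(\mathbf 1\{y_i=c\}-p_{ic})z_i,$$
where each $p_i$ is a probability vector supported in $T_i$.

**Theorem 5.** *Almost surely $p$ is unique. Conditionally on $p$ and the sets $T_i$, the solution of (7.1) has density proportional to*
$$\pi(w)\prod_i\prod_{c\in T_i}P_{ic}^{\,1-p_{ic}} .$$

Example $i$ thus contributes extra observations of total weight $|T_i|-1$, and none if its maximum is attained only once.

**Proof:** Fix the sets $T_i$. Let $t_i$ be the $i$-th maximum, and put $\zeta_{ic}=t_i-h_{ic}-G_{ic}$ and $r_{ic}=G_{ic}+w_{0c}\cdot z_i$. The solution has the given sets $T_i$ iff
$$r_{ic}=t_i-\zeta_{ic}-v_c(p)\cdot z_i$$
for some $p$ supported as above, some $t\in\mathbb R^m$, and some $\zeta$ with $\zeta_{ic}=0$ for $c\in T_i$ and $\zeta_{ic}>0$ otherwise. These variables range over a product set of dimension
$$\sum_i(|T_i|-1)+m+\sum_i(N-|T_i|)=mN,$$
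and $r$ is an affine function of them. As in Theorem 1, either the event is null, or this map is injective with a constant Jacobian.

In the latter case change variables from $(w_0,G)$ to $(w,p,t,\zeta)$. Up to a function of $p$, the Gaussian densities contribute $\prod_cn_C(w_c)$ times
$$\prod_i\exp\Big(h_{iy_i}-\sum_cp_{ic}h_{ic}\Big)=\prod_iP_{iy_i}\prod_{c\in T_i}P_{ic}^{-p_{ic}}.$$
Integrating the Gumbel densities of example $i$ over $\zeta_i$ and $t_i$ gives
$$\int\prod_{c\in T_i}e^{h_{ic}-t}\ \exp\Big(-e^{-t}\sum_ce^{h_{ic}}\Big)\,dt=(|T_i|-1)!\prod_{c\in T_i}P_{ic}.$$
Multiplying the contributions proves the theorem. □

With the new factor in place of $\Lambda_{\alpha,B}$, the sampler and the proof of part 1 of Theorem 3 carry over unchanged.

## 8. Practical aspects

Problem (2.2) differs from the usual SVM dual only in its linear term, so the SMO algorithm for SVMs (Platt, 1998; Keerthi et al., 2001) applies to it. The proposals do not depend on the state of the chain and can be computed in parallel. If the values $u_i(\theta^k)$ are stored, step 3 takes $O(|B|)$ operations. There is no step size to tune.

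As in the regression case, the method needs draws of the prior process at the inputs. An exact draw may require one factorization of $K$. Our theorems assume exact prior draws and exact solutions of (2.2). They count SVM solutions rather than arithmetic operations, and we have not measured running times. The bound (5.1) is informative when $s\Gamma$ is small. Theorems 1 and 2, and the convergence of the sampler, need no such condition.

## 9. Conclusion

We have shown that the SVM plays the role for Bayesian kLOGREG that least squares with noisy targets plays for GP regression. The only discrepancy is one extra observation at each margin example. The dual solution identifies these observations, a log-determinant bounds their expected number, and a simple acceptance test removes them. It would be useful to know how the stopping tolerance of SMO affects Theorem 1, and how fast the sampler mixes when $s\Gamma$ is large.

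## References

Bardsley, J. M., Solonen, A., Haario, H., & Laine, M. (2014). Randomize-then-optimize: A method for sampling from posterior distributions in nonlinear inverse problems. *SIAM Journal on Scientific Computing, 36*.

Besag, J., Green, P., Higdon, D., & Mengersen, K. (1995). Bayesian computation and stochastic systems. *Statistical Science, 10*.

Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis, 22*.

Crammer, K., & Singer, Y. (2001). On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research, 2*.

Di Gennaro, F., Chakraborty, S., & Zhivotovskiy, N. (2026). Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920.

Durante, D., Pozza, F., & Szabo, B. (2024). Skewed Bernstein–von Mises theorem and skew-modal approximations. *Annals of Statistics, 52*.

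Jaakkola, T., & Haussler, D. (1999). Probabilistic kernel regression models. In *Seventh International Workshop on Artificial Intelligence and Statistics*.

Keerthi, S. S., Duan, K. B., Shevade, S. K., & Poo, A. N. (2005). A fast dual algorithm for kernel logistic regression. *Machine Learning, 61*, 151–165.

Keerthi, S. S., Shevade, S. K., Bhattacharyya, C., & Murthy, K. R. K. (2001). Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Computation, 13*.

Koenker, R., & Bassett, G. (1978). Regression quantiles. *Econometrica, 46*.

Liang, F., Kim, S., & Sun, Y. (2024). Extended fiducial inference: Toward an automated process of statistical inference. arXiv:2407.21622.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms, 30*.

Lyddon, S., Holmes, C., & Walker, S. (2019). General Bayesian updating and the loss-likelihood bootstrap. *Biometrika, 106*.

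McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica, 57*.

Newton, M. A., & Raftery, A. E. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. *Journal of the Royal Statistical Society B, 56*.

Papandreou, G., & Yuille, A. (2010). Gaussian sampling by local perturbations. In *Advances in Neural Information Processing Systems 23*.

Papandreou, G., & Yuille, A. (2011). Perturb-and-MAP random fields. In *International Conference on Computer Vision*.

Platt, J. (1998). Sequential minimal optimization: A fast algorithm for training support vector machines. Tech. Rept. MSR-TR-98-14, Microsoft Research.

Polson, N. G., & Scott, S. L. (2011). Data augmentation for support vector machines. *Bayesian Analysis, 6*.

Sollich, P. (2002). Bayesian methods for support vector machines: Evidence and predictive class probabilities. *Machine Learning, 46*.

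Srinivas, N., Krause, A., Kakade, S., & Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. In *International Conference on Machine Learning*.

Tian Harris, X., Panigrahi, S., Markovic, J., Bi, N., & Taylor, J. (2016). Selective sampling after solving a convex problem. arXiv:1609.05609.

Tierney, L. (1994). Markov chains for exploring posterior distributions. *Annals of Statistics, 22*.

Williams, C. K. I., & Barber, D. (1998). Bayesian classification with Gaussian processes. *IEEE Transactions on PAMI, 20*.

Wilson, J. T., Borovitskiy, V., Terenin, A., Mostowsky, P., & Deisenroth, M. P. (2021). Pathwise conditioning of Gaussian processes. *Journal of Machine Learning Research, 22*.

Zhou, Q. (2014). Monte Carlo simulation for lasso-type problems by estimator augmentation. *Journal of the American Statistical Association, 109*.
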